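# Beyond First Price in Multi-Item Demand Autobidding Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a sponsored shopping auction, each advertiser scales all of her bids by one multiplier and may win several slots. Suppose that quasi-linear (QL) advertisers compete with value maximizers (VM) who have return-on-investment (ROI) constraints. Galgana, Golrezaei, and Teng show that coarse correlated equilibria (CCE) of the generalized first-price auction (GFP) then keep a 0.4569 fraction of the optimal welfare, and that this is tight for GFP.

We raise the guarantee to $1/2-\varepsilon$, for any $\varepsilon\in(0,1/2)$, with a new randomized mechanism. It sees only bids, and the guarantee allows overbidding and dominated multipliers. Each unit of regret or ROI violation costs at most $100\varepsilon^{-3}\ln(3/\varepsilon)$ units of welfare, in markets of any size. The guarantee extends to correlated valuations and, for liquid welfare, to budgets that hold in expectation.

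For correlated valuations, we also bound every bid-based mechanism that has nonnegative payments, free zero bids, and discretizable bids. None guarantees more than $1/2$ at approximate equilibria. If a unit of regret or ROI violation may cost only one unit of welfare, the best guarantee is exactly that of GFP.

*Key words:* autobidding; multi-item demand; randomized auctions; price of anarchy

## 1. Introduction

A shopper who searches for a product sees a row of sponsored listings, several of which may belong to one retailer. Automated agents bid for these positions. Some pursue profit, while others buy as much value as an ROI target permits. The platform must choose one auction for both.

Galgana et al. (2026) compare the three standard choices. The generalized second-price (GSP) and Vickrey–Clarke–Groves (VCG) mechanisms have equilibria with almost no welfare, because a low-value advertiser can deter a rival with a high bid that she never pays. GFP makes deterrence costly and keeps a $\lambda^\star\approx0.4569$ fraction of the optimum. This constant is tight, so a better guarantee requires a different auction.

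*Can a mechanism that sees only bids guarantee more welfare than GFP, without any assumption on which equilibrium is played?*

**Model overview.** We use the model of Galgana et al. (2026). There are $N$ advertisers and $M$ slots. Each advertiser owns several ads, bids a common multiple of their valuations, and is either QL or VM. We measure her distance from equilibrium by her *error*, the sum of her regret and her ROI violation. A mechanism is $(\lambda,K)$-*robust* if expected welfare is always at least $\lambda$ times the optimum minus $K$ times the total error, even with correlated valuations.

### 1.1. Contributions

**Table 1. Welfare guarantees for mixed objectives.**

| Mechanism | Guarantee $\lambda$ | Coefficient $K$ | Result |
|---|---|---|---|
| GSP, VCG | $0$ | any | Galgana et al. (2026) |
| GFP | $\lambda^\star\approx0.4569$ | $1$ | Galgana et al. (2026) |
| Handicap auction | $\ge 1/2-\varepsilon$ | $100\varepsilon^{-3}\ln(3/\varepsilon)$ | Theorem 1 |
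| Any regular mechanism | $<1/2$ | any | Theorem 2 |
| Any regular mechanism | $\le\lambda^\star$ | $1$ | Theorem 2 |

*Note.* The last two rows use correlated valuations. Regularity is defined in Section 4.2.

**GFP's CCE guarantee can be beaten.** Our *handicap auction* usually ranks ads by bid. With probability $\varepsilon$, it first scales down the bids of a random set of advertisers. Winners pay threshold prices blended with a very small first-price component. Every CCE keeps a $1/2-\varepsilon$ fraction of the optimum (Theorem 1). We do not improve the separate $1-1/e$ bound for pure equilibria of GFP.

**With correlated valuations, one half is the limit.** The supremum of $\lambda$ over regular mechanisms and finite $K$ is $1/2$. Moreover, beating $\lambda^\star$ requires $K>1$ (Theorem 2). Thus $\lambda^\star$ is also the optimal constant over all regular mechanisms at $K=1$.

### 1.2. Relationship to Prior Work and Technical Contributions

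VCG keeps half of the optimum if all multipliers are *assumed* to be at least one (Aggarwal et al. 2019, Dütting et al. 2026, Galgana et al. 2026). A known way to enforce such behavior is to randomize a truthful auction until it is strictly truthful (Fiat et al. 2013, Aggarwal et al. 2024). However, the resulting incentive can vanish as a rival's bid grows (Example 1).

We combine this idea with a first-price component. Our main technical result is a covering inequality (Lemma EC.1). At every bid profile, almost all lost welfare is covered either by revenue or by a constant multiple of the value that advertisers forgo by underbidding. The constant is independent of $N$, $M$, and the range of bids. A separation argument then shows that both types of advertisers forgo very little at equilibrium.

### 1.3. Extensions

The guarantee extends to budgets that hold in expectation, objectives between QL and VM, and simultaneous auctions with additive values (Theorem 3). With fixed valuations and no budgets, plays with arbitrarily small error always exist (Proposition 1). A class of full-information learning dynamics attains the guarantee up to $O(T^{-1/2})$, even with bounded adversarial valuations (Theorem 4).

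### 1.4. Organization

Section 2 reviews related work, and Section 3 gives the model. Sections 4 and 5 state the results with proof overviews, and Section 6 concludes. Complete proofs are in the electronic companion.

## 2. Related Work

### 2.1. Closest Related Work

Deng et al. (2024) obtained the constant $\lambda^\star$ for mixed Nash equilibria of simultaneous first-price auctions. Colini-Baldeschi et al. (2026) extended it to CCE and treated intermediate objectives and budgets. Galgana et al. (2026) proved it for sponsored shopping, including correlated valuations and learning errors. From their paper we borrow the decomposition into auctions with identical slots and the comparison of omitted ads with VCG revenue.

### 2.2. Randomized and Hybrid Auctions

Mehta (2022) and Liaw et al. (2023) show that randomization beats $1/2$ for two value maximizers. Liaw et al. also prove a barrier of $1/2$ for approximate equilibria of anonymous monotone auctions with many bidders. That barrier is therefore not new. Theorem 2 adds the dependence on $K$ and needs neither anonymity nor monotonicity.

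Our construction reuses their device, also found in Deng et al. (2024), of funding aggressive bids with an uncontested win. It also uses a random number of bidders, as in Poisson games (Myerson 1998). Blends of first and second prices are analyzed by Syrgkanis and Tardos (2013), and threshold prices are due to Myerson (1981).

### 2.3. Autobidding

Lv et al. (2023) and Bei et al. (2025) design incentive-compatible mechanisms for mixed populations. Kroll et al. (2026) study liquid welfare in auctions with budgets. Gaitonde et al. (2023) and Lucier et al. (2024) obtain half of the optimal liquid welfare when bidders run particular pacing algorithms. Theorem 1 instead covers every CCE.

## 3. Model

### 3.1. Sponsored Shopping Auction Model

The slots have click-through rates (CTRs) $1=c_1\ge\dots\ge c_M\ge0$, with $c_m=0$ for $m>M$. Advertiser $n$ has ads with valuations $v_{n,1}\ge\dots\ge v_{n,M}\ge0$. She chooses a multiplier $\alpha_n\ge0$, and ad $(n,j)$ bids $\alpha_nv_{n,j}$. In slot $m$, this ad yields value $c_mv_{n,j}$.

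Let $V_n^0(\alpha)$ be her value when slots are assigned in decreasing order of bid. Ties follow a fixed priority order that lists each advertiser's ads by index. The function $V_n^0$ is nondecreasing in $\alpha_n$. Let $\mathrm{OPT}$ be the largest total value of an assignment.

In a *Bayesian instance*, valuations have an arbitrary joint distribution with $\mathbb E[\mathrm{OPT}]<\infty$. A *strategy* maps an advertiser's own valuations to a multiplier. A *play* is a random, possibly correlated profile of strategies that is independent of the valuations and has finite expected payments. With fixed valuations, a play is a distribution over multiplier profiles.

### 3.2. Mechanisms

GFP ranks by bid and charges $\alpha_nV_n^0(\alpha)$. For our mechanism, fix $\varepsilon\in(0,1/2)$ and set
$$s_0=(\varepsilon/3)^6,\qquad L=\ln(1/s_0),\qquad \eta=2s_0 .$$

**Definition 1 (Handicap auction).** The mechanism $\mathrm{HA}_\varepsilon$ proceeds as follows.

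1. Put each advertiser in a set $H$ independently with probability $1/2$.
2. Independently draw a factor $s$. With probability $1-\varepsilon$, let $s=1$. Otherwise, let $\ln(1/s)$ be uniform on $[0,L]$.
3. Set $z_n=s$ for $n\in H$ and $z_n=1$ otherwise. Rank ads by their *scores* $z_n\alpha_nv_{n,j}$, so that advertiser $n$ receives $V_n^z(\alpha)=V_n^0(z_1\alpha_1,\dots,z_N\alpha_N)$.
4. Charge advertiser $n$ the amount $\alpha_nV_n^z(\alpha)-(1-\eta)\int_0^{\alpha_n}V_n^z(y,\alpha_{-n})\,dy$.

The charge is $\eta$ times her CTR-weighted winning bids plus $1-\eta$ times her threshold payment. The threshold payment is the VCG payment computed from scores, divided by $z_n$. Thus the mechanism needs only the bids, and it never charges more than the bid per click.

Let $V_n$ and $P_n$ be value and payment averaged over the mechanism's randomness. Under $\mathrm{HA}_\varepsilon$,
$$P_n(\alpha)=\alpha_nV_n(\alpha)-(1-\eta)\int_0^{\alpha_n}V_n(y,\alpha_{-n})\,dy,\qquad \eta\alpha_nV_n\le P_n\le\alpha_nV_n. \tag{1}$$
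We write $\mathrm{Wel}=\sum_nV_n$ and $\mathrm{Rev}=\sum_nP_n$.

### 3.3. Equilibria and the Price of Anarchy

Fix a play, and let $\bar V_n=\mathbb E[V_n]$ and $\bar P_n=\mathbb E[P_n]$. A QL advertiser maximizes $\bar V_n-\bar P_n$. A VM advertiser maximizes $\bar V_n$ subject to the ROI constraint $\bar P_n\le\bar V_n$.

**Definition 2 (Error).** The *regret* $r_n$ is the positive part of the supremum of advertiser $n$'s gain from switching to an independently randomized strategy. A VM advertiser may switch only to strategies that satisfy her ROI constraint. The *error* is $\Delta_n=r_n$ for a QL advertiser and $\Delta_n=r_n+[\bar P_n-\bar V_n]_+$ for a VM advertiser.

A play with zero errors is a Bayesian CCE, or a CCE when valuations are fixed. The prices of anarchy $\mathrm{PoA}_{\mathrm{BCCE}}$ and $\mathrm{PoA}_{\mathrm{CCE}}$ are the corresponding infima of $\mathbb E[\mathrm{Wel}]/\mathbb E[\mathrm{OPT}]$.

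**Definition 3 (Robustness).** A mechanism is $(\lambda,K)$-*robust* if every play of every Bayesian instance satisfies
$$\mathbb E[\mathrm{Wel}]\ge\lambda\,\mathbb E[\mathrm{OPT}]-K\sum_n\Delta_n .$$

The benchmark $\lambda^\star\approx0.4569$ is the unique root in $(0,1)$ of $\lambda=(1-\lambda)(1-e^{-1/(1-\lambda)})$. The argument of Galgana et al. (2026) shows that GFP is $(\lambda^\star,1)$-robust, as we recall in EC.2.3.

## 4. Results

### 4.1. The Handicap Auction

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$, the mechanism $\mathrm{HA}_\varepsilon$ is $(1/2-\varepsilon,K_\varepsilon)$-robust, where $K_\varepsilon=100\varepsilon^{-3}\ln(3/\varepsilon)$. In particular, for any mix of QL and VM advertisers,*
$$\mathrm{PoA}_{\mathrm{CCE}}(\mathrm{HA}_\varepsilon)\ge\mathrm{PoA}_{\mathrm{BCCE}}(\mathrm{HA}_\varepsilon)\ge\tfrac12-\varepsilon .$$

Every $\varepsilon\le0.04$ gives a strictly better CCE guarantee than GFP. Although $\eta$ is tiny, it cannot be dropped.

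**Example 1 (Randomization alone fails).** Set $\eta=0$. Take one slot and two QL advertisers with valuations $1$ and $\xi\ll1$, who bid $0$ and $b$. The second wins for free, so welfare is $\xi$. The first would pay at least $sb$ to win, so her regret is at most $\Pr[sb<1]$. This vanishes as $b\to\infty$, for *any* distribution of $s$ on $(0,1]$. Hence no robust guarantee with $\lambda>0$ holds.

*Proof Overview.* For $a>0$, define advertiser $n$'s *forgone value* at $\alpha$ by
$$G_n(a)=\frac1a\int_0^a\big[V_n(y,\alpha_{-n})-V_n(\alpha)\big]_+\,dy. \tag{2}$$
The integrand is nondecreasing in $y$, so $G_n$ is nondecreasing in $a$. We evaluate it at a target $\theta$ just below one.

**Covering the optimum.** Consider an optimal ad that loses. If it bids nearly its valuation, its bid supports threshold prices. If the ads that block it bid enormously, the first-price component collects revenue. Otherwise, either other losing bids support prices, or the handicap sometimes moves its threshold between its bid and its valuation. A counting argument turns these cases into
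$$(1-O(\varepsilon))\,\mathrm{OPT}\le\mathrm{Wel}+\mathrm{Rev}+C(1-\eta)\sum_nG_n(\theta),\qquad C=32L/\varepsilon^3 .$$

**Bounding forgone value.** The auction is nearly truthful, and a VM advertiser acts like a QL advertiser who discounts money. For both types, this gives $(1-\eta)\mathbb E[G_n(\theta)]\le\eta\bar V_n+\Delta_n$.

**Choosing parameters.** Expected revenue is at most expected welfare plus errors. Welfare therefore appears with coefficient $2+C\eta$. Since $C$ grows only logarithmically in $1/\eta$, the product $C\eta$ is negligible. The full proof is in EC.1 and EC.2.1. □

### 4.2. Limits for General Mechanisms

With one slot, a mechanism that sees only bids specifies, for each $N$, winning probabilities $x_n(b)$ with $\sum_nx_n(b)\le1$ and finite expected payments $p_n(b)$.

**Definition 4 (Regularity).** Such a mechanism is *regular* if the following hold for every $N$.

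- Payments are nonnegative, and a zero bid pays nothing.
- For every $\delta>0$, some finite set $\Gamma$ of bids has this property: any bid of any advertiser $n$ can be replaced by a bid in $\Gamma$ that lowers $x_n-p_n$ by at most $\delta$ against every opposing profile.

The second condition excludes rules such as giving the slot to the highest bidder for free, under which bidders escalate forever. GFP, GSP, VCG, and $\mathrm{HA}_\varepsilon$ are regular (EC.2.3).

**Theorem 2.** *Every regular mechanism satisfies the following, already on single-slot Bayesian instances.*

*(i) If it is $(\lambda,K)$-robust, with $0<\lambda<1$ and $K>0$, then*
$$\lambda\le(1-\lambda)\big(1-e^{-K/(1-\lambda)}\big). \tag{3}$$
*Hence $\lambda<1/2$. If $K=1$, then $\lambda\le\lambda^\star$. If $\lambda=1/2-\varepsilon$, then $K\ge\frac12\ln\frac1{4\varepsilon}$.*

*(ii) For every $\delta>0$, some instance with $\mathbb E[\mathrm{OPT}]>0$ has a play with $\sum_n\Delta_n\le\delta\,\mathbb E[\mathrm{OPT}]$ and $\mathbb E[\mathrm{Wel}]\le(1/2+\delta)\,\mathbb E[\mathrm{OPT}]$.*

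*Proof Overview.* Let an approximately Poisson number of QL bidders, with mean $t$ and valuation one, play an equilibrium of the mechanism. Welfare is at most about $1-e^{-t}$. It splits into revenue $R$ and total utility $tu$, where $u$ is one entrant's utility.

Now let VM advertisers with negligible valuations reproduce these bids, funded by rare uncontested wins. A QL advertiser with valuation one who stays out has regret at most about $u$. Welfare is about $R$, while the optimum is at least about $1+R$. Robustness gives $\lambda\le(1-\lambda)R+Ku$, and the choice $t=K/(1-\lambda)$ gives (3). The full proof is in EC.2.2. □

## 5. Extensions

### 5.1. Budgets and Intermediate Objectives

Let advertiser $n$ maximize $\bar V_n-\rho_n\bar P_n$ subject to $\bar P_n\le W_n$, where $\rho_n\in[0,1]$ and $W_n=\min\{\bar V_n,\beta_n\}$ for a budget $\beta_n\in(0,\infty]$. Her error $\Delta_n$ is her regret against deviations that satisfy this constraint, plus $[\bar P_n-W_n]_+$.

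*Liquid welfare* is $\sum_nW_n$. Let $\mathrm{OPT}_{\mathrm{liq}}$ be its supremum over randomized, valuation-dependent allocations.

**Theorem 3.** *Under $\mathrm{HA}_\varepsilon$, every play satisfies*
$$\sum_nW_n\ge(\tfrac12-\varepsilon)\,\mathrm{OPT}_{\mathrm{liq}}-K_\varepsilon\sum_n\Delta_n .$$
*The same holds for finitely many simultaneous handicap auctions, with additive values, a separate multiplier in each auction, and constraints on total value and payment.*

### 5.2. Existence of Approximate Equilibria

We do not prove that exact CCE always exist. The next result shows that Theorem 1 nevertheless has content on every fixed-valuation instance.

**Proposition 1.** *Fix valuations and a population of QL and VM advertisers without budgets. For every $\delta>0$, the mechanism $\mathrm{HA}_\varepsilon$ has a play with independent multipliers and $\Delta_n\le\delta$ for all $n$.*

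### 5.3. Repeated Auctions

Repeat $\mathrm{HA}_\varepsilon$ for $T$ rounds, without budgets. Each round's valuations may depend on the past, are fixed before that round's random draws, and satisfy $\mathrm{OPT}_t\le1$. Each advertiser has a finite grid of multipliers containing one. After each round, she observes $V_n$ and $P_n$ at every grid point.

For each grid point $a\ge1$, she keeps a separate copy of exponential weights, tuned to horizon $T$, with reward $V_n-P_n/a$. Only the copy used in a round is updated.

- A QL advertiser always uses copy $a=1$.
- A VM advertiser selects a copy by any rule based on the past. If her cumulative payment exceeds her cumulative value, she instead submits multiplier one.

Unlike the primal–dual learners of Galgana et al. (2026), these learners keep separate weights for each price of money.

**Theorem 4.** *Under these dynamics,*
$$\mathbb E\Big[\frac1T\sum_{t\le T}\mathrm{Wel}_t\Big]\ge\Big(\frac12-\varepsilon\Big)\mathbb E\Big[\frac1T\sum_{t\le T}\mathrm{OPT}_t\Big]-O(T^{-1/2}),$$
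*where the hidden constant depends on $\varepsilon$, $N$, and the grids.*

The results of this section are proved in EC.3.

## 6. Conclusion

A mechanism that sees only bids can keep nearly half of the optimal welfare at every CCE with mixed objectives. With correlated valuations, no regular mechanism guarantees more than half at approximate equilibria.

### 6.1. Managerial Insights

A small first-price component suffices to control deterrent bids, provided that losing advertisers occasionally face a price they can afford. However, $K_\varepsilon$ is in the millions when $\varepsilon=0.04$, so our bound improves on GFP's only when errors are very small. Theorem 2 supports GFP when low sensitivity to error is the priority.

**Open questions.** The best coefficient for the guarantee $1/2-\varepsilon$ lies between order $\log(1/\varepsilon)$ and order $\varepsilon^{-3}\log(1/\varepsilon)$. We also leave open whether the CCE guarantee can exceed $1/2$ when valuations are fixed.

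## References

- Aggarwal G, Badanidiyuru A, Mehta A (2019) Autobidding with constraints. *WINE*.
- Aggarwal G, Gupta A, Perlroth A, Velegkas G (2024) Randomized truthful auctions with learning agents. arXiv:2411.09517.
- Bei X, Lu P, Wang Z, Xiao T, Yan X (2025) Optimal auction design for mixed bidders. *AAAI*.
- Cesa-Bianchi N, Lugosi G (2006) *Prediction, Learning, and Games*. Cambridge University Press.
- Colini-Baldeschi R, Klumper S, Kroll T, Leonardi S, Schäfer G, Tsikiridis A (2026) Optimal type-dependent liquid welfare guarantees for autobidding agents with budgets. *SODA*.
- Deng Y, Mao J, Mirrokni V, Zhang H, Zuo S (2024) Efficiency of the first-price auction in the autobidding world. *NeurIPS*.
- Dütting P, Li Y, Paes Leme R, Spendlove K, Teng Y (2026) Autobidding equilibria in sponsored shopping. arXiv:2602.21966.
- Fiat A, Karlin AR, Koutsoupias E, Vidali A (2013) Approaching utopia: Strong truthfulness and externality-resistant mechanisms. *ITCS*.
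- Gaitonde J, Li Y, Light B, Lucier B, Slivkins A (2023) Budget pacing in repeated auctions: Regret and efficiency without convergence. *ITCS*.
- Galgana R, Golrezaei N, Teng Y (2026) Robust multi-item demand autobidding auctions. Manuscript.
- Kroll T, Schäfer G, Tsikiridis A (2026) Tight liquid welfare guarantees for auctions with budgets. arXiv:2609.39532.
- Liaw C, Mehta A, Perlroth A (2023) Efficiency of non-truthful auctions in auto-bidding: The power of randomization. *WWW*.
- Lucier B, Pattathil S, Slivkins A, Zhang M (2024) Autobidders with budget and ROI constraints: Efficiency, regret, and pacing dynamics. *COLT*.
- Lv H, Zhang Z, Zheng Z, Liu J, Yu C, Liu L, Cui L, Wu F (2023) Utility maximizer or value maximizer: Mechanism design for mixed bidders in online advertising. *AAAI*.
- Mehta A (2022) Auction design in an auto-bidding setting: Randomization improves efficiency beyond VCG. *WWW*.
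- Myerson RB (1981) Optimal auction design. *Mathematics of Operations Research* 6(1).
- Myerson RB (1998) Population uncertainty and Poisson games. *International Journal of Game Theory* 27(3).
- Rosen JB (1965) Existence and uniqueness of equilibrium points for concave n-person games. *Econometrica* 33(3).
- Syrgkanis V, Tardos É (2013) Composable and efficient mechanisms. *STOC*.

# Electronic Companion

## EC.1. Preliminaries and Technical Lemmas

This section concerns $\mathrm{HA}_\varepsilon$. Set
$$\theta=1-\varepsilon^2/4,\qquad C=32L/\varepsilon^3=192\varepsilon^{-3}\ln(3/\varepsilon),\qquad\gamma=\theta(1-\varepsilon)^2(1-\eta).$$
Since $\varepsilon\ln(3/\varepsilon)<0.9$, we have $C\eta/2=\frac{192}{729}\varepsilon^3\ln(3/\varepsilon)\le\varepsilon^2/4$. Also $\eta\le\varepsilon^2/4$. Therefore
$$\frac{\gamma}{2+C\eta}\ge\frac{(1-\varepsilon)^2-3\varepsilon^2/4}{2}\ge\frac12-\varepsilon,\qquad\frac{C+1}{2}\le K_\varepsilon. \tag{EC.1}$$

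### EC.1.1. The Covering Inequality

For a set $U$ of advertisers, let $\mathrm{OPT}_U$ be the optimal welfare using only their ads.

**Lemma EC.1.** *For all valuations, all multiplier profiles, and all $U$,*
$$\gamma\,\mathrm{OPT}_U\le\sum_{n\in U}V_n+\mathrm{Rev}+C(1-\eta)\sum_{n\in U}G_n(\theta).$$

*Proof.* **Reductions.** It suffices to prove
$$(1-\varepsilon)^2(1-\eta)\,\mathrm{OPT}_U\le\sum_{n\in U}V_n+\mathrm{Rev}+C(1-\eta)\sum_{n\in U}G_n(1). \tag{EC.2}$$
Indeed, apply (EC.2) to valuations $\theta v$ and multipliers $\alpha/\theta$. Bids and revenue are unchanged, values are multiplied by $\theta$, and $G_n(1)$ becomes $\theta G_n(\theta)$. The lemma follows because $\theta\le1$.

By monotonicity, $G_n(1)=\int_{\min\{\alpha_n,1\}}^1(V_n(y,\alpha_{-n})-V_n(\alpha))\,dy$. Hence each term of (EC.2) is the sum over $m$, with weights $c_m-c_{m+1}$, of the same term in an auction with $m$ unit-CTR slots.

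Fix such an auction. Ads of index above $m$ never win, so delete them. Each advertiser now has exactly $m$ ads. The cases $N=1$ and $U=\emptyset$ are immediate, so we exclude them.

**Notation.** *Winners* and *losers* refer to the ranking at $s=1$. Let $k_n$ be the number of advertiser $n$'s winners, $B$ the sum of winning bids, and $R^0$ the VCG revenue. The event $s=1$ gives
$$V_n\ge(1-\varepsilon)V_n^0,\qquad\mathrm{Rev}\ge(1-\varepsilon)(1-\eta)(R^0+\eta B). \tag{EC.3}$$

Let $O$ consist of the $m$ most valuable ads of $U$, with ties broken by priority. Both $O$ and the set of winners contain a prefix of each advertiser's ads. Let $Q$ be the set of losers in $O$ with positive valuation. Then
$$\mathrm{OPT}_U\le\sum_{n\in U}V_n^0+\sum_{f\in Q}v_f. \tag{EC.4}$$

For an ad $f=(n,j)$, let $\tau_f(H,s)$ be the $(m-j+1)$th largest score among the other advertisers' ads. The ad gets a slot if its score exceeds $\tau_f$, and gets none if its score is below $\tau_f$.

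Say that advertiser $n$ *shades* if $\alpha_n<1-\varepsilon$. Let $Q'\subseteq Q$ contain the ads whose owners shade. For $f=(n,j)\in Q'$, define the event
$$E_f=\{n\notin H\text{ and }\tau_f(H,s_0)\le(1-\varepsilon)v_f\},$$
which depends only on $H$.

For each level $t\ge0$, define these counts:

- $q_n(t)$ is the number of $n$'s ads $f\in Q$ with $(1-\varepsilon)v_f>t$, and $q=\sum_nq_n$.
- $\ell_n(t)$ is the number of $n$'s losers with bid above $t$, and $\ell=\sum_n\ell_n$.
- $h(t)$ is the number of winners with bid above $t/s_0$.

Finally, let $d(t)=[\,q(t)-\min\{\ell(t),m\}-2h(t)\,]_+$.

**Step 1: revenue covers all but $\int d$.** VCG charges advertiser $n$ the $k_n$ highest losing bids of the others, so
$$R^0=\int_0^\infty\sum_n\min\{k_n,\ell-\ell_n\}\,dt .$$
We claim that the integrand is at least $\min\{\ell,m\}$. If $\ell-\ell_n\ge k_n$ for all $n$, it equals $m$. Otherwise, some advertiser $n$ contributes $\ell-\ell_n$. The others then contribute at least
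$$\sum_{n'\ne n}\min\{k_{n'},\ell_n\}\ge\min\{m-k_n,\ell_n\}=\ell_n,$$
because $n$ has only $m$ ads. This proves the claim.

Since $\int q=(1-\varepsilon)\sum_{f\in Q}v_f$ and $2\int h=2s_0B=\eta B$, we obtain
$$(1-\varepsilon)\sum_{f\in Q}v_f\le R^0+\eta B+\int_0^\infty d(t)\,dt. \tag{EC.5}$$

**Step 2: handicaps make the remaining ads affordable.** Fix $t$ with $d=d(t)>0$. Since $q\le m$, we have $\ell<m$ and $h<m$. In particular, no loser bids above $t/s_0$. At $s=s_0$, at most $h$ handicapped ads therefore have scores above $t$.

Take a shading advertiser $n$ with $q_n>0$. She has a loser in $O$, so all her winners lie in $O$, and thus $m-k_n\ge q$. At most $m-k_n+\ell$ opposing ads bid above $t$. By symmetry between $H$ and its complement, with probability at least $1/2$, at most half of these ads have owners outside $H$. Independently, $n\notin H$ with probability $1/2$.

When both events occur, the number of opposing scores above $t$ at $s=s_0$ is at most
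$$\frac{m-k_n+\ell}{2}+h=m-k_n-\frac{m-k_n-\ell-2h}{2}\le m-k_n-\frac d2 .$$
This number is an integer, so it is at most $m-k_n-\lceil d/2\rceil$. The ads counted by $q_n$ are $(n,k_n+1),\dots,(n,k_n+q_n)$. The first $\min\{q_n,\lceil d/2\rceil\}$ of them then satisfy $\tau_f(H,s_0)\le t<(1-\varepsilon)v_f$. Each of these ads has $\Pr[E_f]\ge1/4$.

An ad counted by $q$ whose owner does not shade bids above $t$, so it is also counted by $\ell$. Hence the $q_n$ of shading advertisers sum to at least $q-\ell\ge d$, and the numbers $\min\{q_n,\lceil d/2\rceil\}$ sum to at least $d/2$. For every $t$, we conclude that
$$\sum_{f\in Q'}\Pr[E_f]\,\mathbf 1\{t<(1-\varepsilon)v_f\}\ge d(t)/8 .$$
Integrating gives
$$\int_0^\infty d(t)\,dt\le8\sum_{f\in Q'}v_f\Pr[E_f]. \tag{EC.6}$$

**Step 3: affordable ads contribute forgone value.** Consider an ad $f$ of a shading advertiser $n$ and a realization $(H,s)$. Let $g_f$ be $v_f$ times the measure of the multipliers $y\in[\alpha_n,1]$ at which $f$ gets a slot although it gets none at $\alpha_n$. Then $G_n(1)=\sum_f\mathbb E[g_f]$, summed over her ads. If $n\notin H$, the ad gets no slot at $\alpha_n$, and $\tau_f\le v_f$, then $g_f=v_f-\tau_f$.

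Fix $f\in Q'$ and a set $H$ for which $E_f$ holds. Write $\tau(s)=\tau_f(H,s)$. This function is continuous and nondecreasing, and $\tau(s)/s$ is nonincreasing. There are two cases.

*Case $\tau(1)\le(1-\varepsilon/2)v_f$.* Since $f$ is a loser, the event $s=1$ gives $\mathbb E[g_f\mid H]\ge(1-\varepsilon)\varepsilon v_f/2$.

*Case $\tau(1)>(1-\varepsilon/2)v_f$.* Choose $s_1<s_2$ in $[s_0,1]$ with $\tau(s_1)=(1-\varepsilon)v_f$ and $\tau(s_2)=(1-\varepsilon/2)v_f$. Then
$$\ln\frac{s_2}{s_1}\ge\ln\frac{1-\varepsilon/2}{1-\varepsilon}\ge\frac\varepsilon2,$$
so $s\in[s_1,s_2]$ with probability at least $\varepsilon^2/(2L)$. For such $s$, the ad gets no slot at $\alpha_n<1-\varepsilon$, and $g_f\ge\varepsilon v_f/2$.

In both cases $\mathbb E[g_f\mid H]\ge\varepsilon^3v_f/(4L)$. Together with (EC.6), this gives
$$\int_0^\infty d(t)\,dt\le C\sum_{n\in U}G_n(1).$$

**Step 4: combining the bounds.** By (EC.4), (EC.5), and Step 3,
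$$(1-\varepsilon)\mathrm{OPT}_U\le\sum_{n\in U}V_n^0+R^0+\eta B+C\sum_{n\in U}G_n(1).$$
Multiplying by $(1-\varepsilon)(1-\eta)$ and applying (EC.3) proves (EC.2). □

### EC.1.2. Incentives

**Lemma EC.2.** *At every profile and for every $a>0$,*
$$\Big[V_n(a,\alpha_{-n})-\frac{P_n(a,\alpha_{-n})}a\Big]-\Big[V_n(\alpha)-\frac{P_n(\alpha)}a\Big]\ge(1-\eta)G_n(a)-\eta V_n(\alpha).$$

*Proof.* By (1), the left side equals
$$\frac{1-\eta}{a}\int_{\alpha_n}^a\big(V_n(y,\alpha_{-n})-V_n(\alpha)\big)\,dy-\eta\,\frac{a-\alpha_n}{a}\,V_n(\alpha).$$
If $\alpha_n\le a$, the integral equals $aG_n(a)$. Otherwise, the oriented integral is nonnegative by monotonicity, and $G_n(a)=0$. In both cases $(a-\alpha_n)/a\le1$. □

The next lemma uses the notation of Section 5.1.

**Lemma EC.3.** *Suppose that $\bar P_n\le W_n+\Delta_n$, and that no deviation satisfying advertiser $n$'s ROI and budget constraints raises $\bar V_n-\rho_n\bar P_n$ by more than $\Delta_n$. Then at least one of the following holds:*

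*(a) $(1-\eta)\,\mathbb E[G_n(\theta)]\le\eta\bar V_n+\Delta_n$;*

*(b) $\beta_n\le\bar V_n+C(\eta\bar V_n+\Delta_n)$.*

*Proof.* Drop the index $n$. If $\beta\le\bar P$, then (b) holds, so assume $\beta>\bar P$.

Consider deviations that randomize over finitely many constant multipliers. Their expected value–payment pairs $(V',P')$ form a convex set. By hypothesis, no such pair makes all three of
$$(V'-\rho P')-(\bar V-\rho\bar P)-\Delta,\qquad V'-P',\qquad\beta-P'$$
positive. Separation from the open positive orthant gives weights $w_1,w_2,w_3\ge0$, not all zero, whose weighted sum of these expressions is at most $0$ for every pair. If $\beta=\infty$, omit the third expression and all terms containing $w_3$.

Multiplier $0$ makes the third expression positive, so $w_1+w_2>0$. Normalize $w_1+w_2=1$, and let $\omega=\rho w_1+w_2+w_3$. Rearranging and using $\bar P-\bar V\le\Delta$ gives
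$$(V'-\omega P')-(\bar V-\omega\bar P)\le w_1\Delta+w_2(\bar P-\bar V)-w_3(\beta-\bar P)\le\Delta-w_3(\beta-\bar P). \tag{EC.7}$$

- If $0<\omega\le1/\theta$, deviate to $a=1/\omega\ge\theta$. Lemma EC.2, (EC.7), and $G(a)\ge G(\theta)$ give (a).
- If $\omega=0$, deviate to any $a\ge\theta$. The same facts give $\Delta\ge V'-\bar V\ge(1-\eta)\mathbb E[G(\theta)]-\eta\bar V-\bar P/a$. Letting $a\to\infty$ gives (a).
- If $\omega>1/\theta$, then $w_3\ge\omega-1>\varepsilon^2/4$. Deviating to $a=1/\omega$ gives $w_3(\beta-\bar P)\le\eta\bar V+\Delta$. Thus $\beta\le\bar V+\Delta+4\varepsilon^{-2}(\eta\bar V+\Delta)$, which implies (b) because $1+4\varepsilon^{-2}\le C$. □

## EC.2. Proofs for Section 4

### EC.2.1. Proof of Theorem 1

Every advertiser satisfies $\bar P_n\le\bar V_n+\Delta_n$. For a VM advertiser, this follows from the definition of error. For a QL advertiser, it holds because multiplier $0$ gives nonnegative utility.

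Lemma EC.3 therefore applies with $\beta_n=\infty$, where $\rho_n=1$ for QL advertisers and $\rho_n=0$ for VM advertisers. Alternative (b) is impossible, so (a) holds for everyone. Taking expectations in Lemma EC.1, with $U$ the set of all advertisers, gives
$$\gamma\,\mathbb E[\mathrm{OPT}]\le(2+C\eta)\,\mathbb E[\mathrm{Wel}]+(C+1)\sum_n\Delta_n .$$
The theorem follows from (EC.1). □

### EC.2.2. Proof of Theorem 2

Suppose that, for some $N$, some advertiser cannot win with positive probability when all others bid $0$. Give only her a positive valuation. Zero bids then form an exact equilibrium with zero welfare, and both parts are immediate. We exclude this case from now on.

**Lemma EC.4.** *For all $t,\delta>0$, there are numbers $R,u\ge0$, a single-slot Bayesian instance, and a play such that*
$$tu+R\le1-e^{-t}+\delta,\quad\ \mathbb E[\mathrm{Wel}]\le R+\delta,\quad\ \mathbb E[\mathrm{OPT}]\ge1+R-\delta,\quad\ \sum_n\Delta_n\le u+\delta .$$

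*Proof.* Fix $t$. All $o(1)$ terms refer to $N\to\infty$.

**An auxiliary game.** Let $q=t/N$. Take $\Gamma$ from Definition 4 with accuracy $1/N$, and add the bid $0$. Each advertiser is independently *active* with probability $q$. Inactive advertisers bid $0$. An active advertiser, who does not observe who else is active, chooses a bid in $\Gamma$ to maximize the expectation of $x_n-p_n$.

This finite game has a mixed Nash equilibrium. Let $b$ be the resulting random bid profile, and let $u_n\ge0$ be advertiser $n$'s expected utility when active. Write
$$y_n=\mathbb E[x_n(0,b_{-n})],\qquad R_n=\mathbb E[\mathrm{Rev}(0,b_{-n})],\qquad R_0=\mathbb E[\mathrm{Rev}(b)].$$
Total utility plus revenue equals the probability that an active advertiser wins. Also, each advertiser is inactive with probability $1-q$, independently of the others' bids. Hence
$$q\sum_nu_n+R_0\le1-(1-q)^N,\qquad(1-q)\sum_ny_n\le1,\qquad(1-q)R_n\le R_0 .$$
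Choose $i$ to minimize $u_i+\sqrt N\,y_i$, and set $u=u_i$ and $R=R_i$. A minimum is at most the average, so
$$tu+t\sqrt N\,y_i+(1-q)R\le1-(1-q)^N+\frac{q\sqrt N}{1-q}=1-e^{-t}+o(1).$$
Thus $y_i=o(1)$ and $tu+R\le1-e^{-t}+o(1)$.

**The instance.** Advertiser $i$ is QL, and all others are VM. For $n\ne i$, let $m_n=\mathbb E[p_n(0,b_{-i})]+N^{-2}$, so that $R\le\sum_{n\ne i}m_n\le R+1/N$. Choose a bid $b_n^\circ$ whose winning probability $x_n^\circ>0$ against zero bids is at least $1-1/N$ times the supremum of such probabilities.

Let $\xi>0$ be sufficiently small, given $N$ and these choices. Draw valuations as follows.

- For each $n\ne i$, with probability $\xi$, advertiser $n$ has the large valuation $m_n/(\xi x_n^\circ)$ and all others have valuation $0$.
- With the remaining probability, draw $b_{-i}$ as in the auxiliary equilibrium. Advertiser $i$ has valuation $1$, and each $n\ne i$ has valuation $\xi b_n$.

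Advertiser $i$ always uses multiplier $0$. Each $n\ne i$ bids $b_n^\circ$ at her large valuation and uses multiplier $1/\xi$ otherwise. This is a valid strategy, because her large valuation exceeds $\xi\max\Gamma$.

**Errors.** A VM advertiser $n$ obtains expected value at least $m_n$. She pays at most $m_n-N^{-2}+\xi p_n(b_n^\circ,0)\le m_n$, so she satisfies ROI. No deviation raises her value by more than $m_n/(N-1)+\xi\max\Gamma$. The VM errors therefore sum to $o(1)$.

Advertiser $i$ has nonnegative utility. Against $b_{-i}$, every bid in $\Gamma$ gives her utility at most $u$, so every bid gives at most $u+1/N$. When her valuation is $0$, so is her bid. Hence $\Delta_i\le u+1/N$.

**Welfare.** We have $\mathbb E[\mathrm{Wel}]\le y_i+\xi\max\Gamma+\sum_{n\ne i}m_n=R+o(1)$. Since $x_n^\circ\le1$, we also have $\mathbb E[\mathrm{OPT}]\ge1-N\xi+R$. Taking $N$ large proves the lemma. □

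For part (i), apply the lemma with $t=K/(1-\lambda)$. Robustness gives $R+\delta\ge\lambda(1+R-\delta)-K(u+\delta)$, so
$$\lambda\le(1-\lambda)(R+tu)+(2+K)\delta\le(1-\lambda)(1-e^{-t})+(3+K)\delta .$$
Letting $\delta\to0$ proves (3), which implies $\lambda<1-\lambda$. The right side of (3) decreases in $\lambda$, so $K=1$ gives $\lambda\le\lambda^\star$. For $\lambda=1/2-\varepsilon$, (3) gives $\frac12e^{-2K}\le(1-\lambda)e^{-K/(1-\lambda)}\le2\varepsilon$.

For part (ii), the lemma gives $R\le1+\delta$ and $u\le(1+\delta)/t$. For $\delta<1/2$, the welfare ratio is at most $(R+\delta)/(1+R-\delta)\le1/2+\delta$. Taking $t$ large and $\delta$ small also makes the relative error arbitrarily small. □

### EC.2.3. Regularity and the GFP Benchmark

**Regularity.** Consider one slot, valuation one, and fixed opposing bids. Under each of the four mechanisms, bid $b$ gives utility
$$(1-b)x(b)+(1-\eta')\int_0^bx(y)\,dy,$$
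where $x$ is nondecreasing. Here $\eta'=1$ for GFP, $\eta'=0$ for GSP and VCG, and $\eta'=\eta$ for $\mathrm{HA}_\varepsilon$. Bid $1$ is at least as good as any higher bid. Raising $b$ to $b'\le1$ loses at most $b'-b$. A fine grid on $[0,1]$ therefore satisfies Definition 4.

**The constant.** Galgana et al. (2026) write their constant as $\min_{0\le u\le1}(1+u\ln u)/(2-u+u\ln u)$. A number $\lambda\in(0,1)$ is at most this minimum exactly when
$$\lambda\le\min_{0\le u\le1}\big[u+(1-\lambda)(1-u+u\ln u)\big]=(1-\lambda)\big(1-e^{-1/(1-\lambda)}\big).$$
So their constant is $\lambda^\star$.

**Robustness of GFP.** Their Lemma EC.1(i), with a common target $a\ge0$, states that at every GFP profile,
$$a\,\mathrm{OPT}\le\mathrm{Rev}+\sum_n\int_0^aV_n^0(y,\alpha_{-n})\,dy .$$
Let $\kappa=1-\lambda^\star$ and $a=1-e^{-1/\kappa}=\lambda^\star/\kappa$. For $y\le a$, the expected integrand is at most $(\bar V_n-\bar P_n+r_n)/(1-y)$ for a QL advertiser and $\bar V_n+r_n$ for a VM advertiser. Integrating and multiplying by $\kappa$ gives
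$$\lambda^\star\mathbb E[\mathrm{OPT}]\le\sum_{n\text{ QL}}(\bar V_n+r_n)+\sum_{n\text{ VM}}\big(\kappa\bar P_n+\lambda^\star(\bar V_n+r_n)\big)\le\mathbb E[\mathrm{Wel}]+\sum_n\Delta_n .$$

## EC.3. Proofs for Section 5

### EC.3.1. Proof of Theorem 3

Let $U$ contain the advertisers with $\bar V_n\le\beta_n$ who satisfy Lemma EC.3(a). For them, $W_n=\bar V_n$. Every other advertiser either has $W_n=\beta_n$, or has $W_n=\bar V_n$ and satisfies (b). Thus
$$\beta_n\le W_n+C(\eta W_n+\Delta_n)\qquad(n\notin U).$$
Moreover, $\mathrm{OPT}_{\mathrm{liq}}\le\mathbb E[\mathrm{OPT}_U]+\sum_{n\notin U}\beta_n$ and $\mathbb E[\mathrm{Rev}]\le\sum_n(W_n+\Delta_n)$. Lemma EC.1 and $\gamma\le1$ give
$$\gamma\,\mathrm{OPT}_{\mathrm{liq}}\le(2+C\eta)\sum_nW_n+(C+1)\sum_n\Delta_n ,$$
and (EC.1) finishes the proof for one auction.

For simultaneous auctions, sum $V_n$, $P_n$, $G_n$, and $\mathrm{OPT}_U$ over the auctions. Lemmas EC.1 and EC.2 hold for these sums. Lemma EC.3 then follows using deviations with the same multiplier in every auction, and the rest is unchanged. □

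### EC.3.2. Proof of Proposition 1

Restrict multipliers to $\{0,1/k,2/k,\dots,A\}$, for positive integers $k$ and $A\ge1/\eta$. For $\Lambda>0$, give advertiser $n$ the payoff
$$\bar V_n-\rho_n\bar P_n-\Lambda[\bar P_n-\bar V_n]_+,$$
where $\rho_n=1$ if she is QL and $\rho_n=0$ if she is VM. This payoff is continuous in the mixed strategies and concave in her own, so a Nash equilibrium exists (Rosen 1965). Multiplier $0$ has nonnegative payoff. Hence $[\bar P_n-\bar V_n]_+\le\mathrm{OPT}/\Lambda$ at this equilibrium.

Consider any randomized deviation that satisfies ROI. This loses no generality for a QL advertiser, since any other deviation is worse than multiplier $0$. We move the deviation onto the grid in two steps.

First, replace multipliers above $A$ by $0$. By (1), they pay at least $\eta A\ge1$ times their value, while total expected payment is at most $\mathrm{OPT}$. The replacement therefore preserves ROI and lowers her objective by at most $\mathrm{OPT}/(\eta A)$.

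Second, let $x(a)$ and $p(a)$ be her expected value and payment at multiplier $a$. Replace each $a\le A$ by a mixture of its adjacent grid points with expected value $x(a)$. For either adjacent point $a'$, (1) gives
$$[p(a')-a\,x(a')]-[p(a)-a\,x(a)]=(a'-a)x(a')-(1-\eta)\int_a^{a'}x(y)\,dy\le\mathrm{OPT}/k .$$
Her expected payment thus rises by at most $\mathrm{OPT}/k$.

Her equilibrium objective is at least her penalized payoff, which is at least that of the modified deviation. Therefore
$$\Delta_n\le\mathrm{OPT}\Big(\frac1\Lambda+\frac1{\eta A}+\frac{1+\Lambda}{k}\Big).$$
Choose $\Lambda$ and $A$ large, and then $k$ large. □

### EC.3.3. Proof of Theorem 4

Give each copy zero rewards in the rounds in which it is not used. All rewards are bounded, so each copy has expected regret $O(\sqrt T)$ against every fixed grid point (Cesa-Bianchi and Lugosi 2006).

Compare copy $a$ with the fixed multiplier $a$, and apply Lemma EC.2 with $G_n(a)\ge G_n(\theta)$. In rounds in which a VM advertiser is forced to submit multiplier one, $G_n(\theta)=0$. Summing over her finitely many copies gives
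$$(1-\eta)\,\mathbb E\sum_{t\le T}G_{n,t}(\theta)\le\eta\,\mathbb E\sum_{t\le T}V_{n,t}+O(\sqrt T).$$

Multiplier one never pays more than its value. A VM advertiser's cumulative payment therefore exceeds her cumulative value by at most the largest possible one-round payment. A QL advertiser's expected cumulative utility is at least $-O(\sqrt T)$, by comparison with multiplier one. Hence $\mathbb E\sum_t\mathrm{Rev}_t\le\mathbb E\sum_t\mathrm{Wel}_t+O(\sqrt T)$.

Summing Lemma EC.1 over the rounds now gives
$$\gamma\,\mathbb E\sum_{t\le T}\mathrm{OPT}_t\le(2+C\eta)\,\mathbb E\sum_{t\le T}\mathrm{Wel}_t+O(\sqrt T).$$
Divide by $(2+C\eta)T$ and apply (EC.1). □
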